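# Using One Invariant to Solve Positive SDPs in Parallel

Claude

*Autonomous unpublished manuscript*

## Abstract

Allen-Zhu, Lee and Orecchia proved that a packing semidefinite program and its covering dual can both be solved to relative error $O(\varepsilon)$ in $O(\log n\cdot\log(nm/\varepsilon)/\varepsilon^3)$ parallel iterations, whatever the width. Their proof combines Lieb's concavity theorem, gradient descent, mirror descent and a martingale bound.

We obtain this guarantee with an elementary proof of about a page. The solver repeats the update $x_i\leftarrow x_i/(A_i\bullet M^{p-1})^{1/(p-1)}$, where $M=\sum_i x_iA_i$. Every iterate satisfies $\operatorname{Tr}(M^p)\le\sum_i x_i$, and both solutions follow from this invariant by the scalar Hölder and AM–GM inequalities. The solver is deterministic, needs no binary search, and takes $O(\log n\cdot\log(nm)/\varepsilon^2)$ iterations. The trace inequality behind the invariant also gives a short proof of the theorem for the original, unmodified algorithm.

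# 1 Introduction

First-order methods for semidefinite programs (SDPs) usually slow down as the numbers in the input grow. Positive SDPs are an exception: they admit *width-independent* solvers, whose iteration counts depend only on the dimensions and the accuracy. We give a short explanation of this fact.

**Positive SDP.** Let $A_1,\dots,A_n$ be real $m\times m$ positive semidefinite (PSD) matrices. Write $M(x)=\sum_i x_iA_i$ and $A\bullet B=\operatorname{Tr}(AB)$. The two programs are

$$\text{Packing SDP:}\quad \max_{x\ge0}\{\mathbf 1^Tx:\ M(x)\preceq I\},\tag{1.1}$$

$$\text{Covering SDP:}\quad \min_{Y\succeq0}\{\operatorname{Tr}Y:\ A_i\bullet Y\ge1\ \ \forall i\in[n]\}.\tag{1.2}$$

Let $\mathsf{OPT}$ be the value of (1.1). Any feasible $x$ and $Y$ satisfy $\mathbf 1^Tx\le M(x)\bullet Y\le\operatorname{Tr}Y$, and therefore

$$\mathbf 1^Tx\le\mathsf{OPT}\le\operatorname{Tr}Y.\tag{1.3}$$

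A feasible $x$ is $(1-\varepsilon)$-approximate if $\mathbf 1^Tx\ge(1-\varepsilon)\mathsf{OPT}$. A feasible $Y$ is $(1+\varepsilon)$-approximate if $\operatorname{Tr}Y\le(1+\varepsilon)\mathsf{OPT}$.

As in [1], we take $\varepsilon\in(0,1/10]$, treat the spectral norms $\|A_i\|$ as known, and scale the input so that $\min_i\|A_i\|=1$. Then

$$x_i\le x_i\|A_i\|\le\|M(x)\|\ \text{ for all }x\ge0,\qquad\text{and}\qquad 1\le\mathsf{OPT}\le n.\tag{1.4}$$

Scalar operations have unit cost, logarithms are natural, and asymptotic bounds assume $n,m\ge2$.

**History.** Jain and Yao [6] found the first width-independent parallel solver, extending the LP algorithm of Luby and Nisan [10]. Allen-Zhu, Lee and Orecchia [1, Theorem 3.4] then proved the result that concerns us. With constant probability, their algorithm `PosSDPSolver` returns $(1\pm O(\varepsilon))$-approximate solutions to both programs. It uses $O(\log n\cdot\log(nm/\varepsilon)/\varepsilon^3)$ iterations, each of depth $O(\log^2(nm)/\varepsilon)$.

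Peng, Tangwongsan and Zhang [12] gave a more elementary analysis of another solver. It invokes the regret bound for matrix multiplicative weights and reduces optimization to a sequence of decision problems. Jambulapati, Li and Tian [7], building on [11], solved the decision problem for Schatten $p$-norms by a potential argument.

Recently, Chu and Li [3] analyzed a multiplicative gradient method in a mirror-descent framework. Their application to the Petz–Rényi capacity minimizes the logarithm of the Schatten $p$-norm of $M(x)$ over the simplex, with error $O(p\log n/T)$ after $T$ steps. For $p\approx\log m/\varepsilon$, this corresponds to the packing side of our problem.

| Paper | Iterations | Ingredients of the proof |
|---|---|---|
| [1] | $\widetilde O(\varepsilon^{-3})$ | Lieb's concavity theorem, gradient and mirror descent, coupling, martingales |
| [12] | $\widetilde O(\varepsilon^{-3})$ | matrix regret bound, induction on the spectrum, binary search |
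| [7] | $\widetilde O(\varepsilon^{-2})$ | Taylor expansion of a matrix potential, mirror descent, binary search |
| [3] (packing side) | $\widetilde O(\varepsilon^{-2})$ | second-order bounds on a matrix function, mirror descent |
| **this paper** | $\widetilde O(\varepsilon^{-2})$ | one trace inequality (proved in a few lines), Hölder, AM–GM |

Table 1: Width-independent analyses. For [3, 7] we take $p\approx\log m/\varepsilon$.

**This Paper.** Theorem 3.2 delivers every guarantee of [1, Theorem 3.4] with a simpler, deterministic solver and fewer iterations. Because the statement in [1] names a particular algorithm, we also prove it for exactly that algorithm, as Theorem 7.1. The two proofs share only Lemma 2.1.

**Our Techniques.** Earlier analyses take a small step and bound the resulting error in a matrix potential. We instead use an inequality that holds for steps of any size: for all multipliers $r_i$,

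$$\operatorname{Tr}\Big[\Big(\sum_i r_ix_iA_i\Big)^p\Big]\le\sum_i r_i^p\,x_i\,A_i\bullet M(x)^{p-1}.$$

We choose $r_i$ so that the $i$-th term on the right is the new coordinate $r_ix_i$. This is the whole algorithm, and it gives the invariant at once. No derivative or regret bound is needed.

Several ingredients are borrowed. The inequality above is a form of the classical Lieb–Thirring inequality [9]. For diagonal matrices, the update is, up to normalization, Arimoto's iteration for random coding exponents [2], and the method of [3] is a close matrix relative. Schatten norms were used for packing in [7]. Obtaining feasibility by telescoping a multiplicative update and averaging appears in [1, Lemma 6.2] and in the John ellipsoid algorithm of Cohen, Cousins, Lee and Yang [4].

**Conclusion.** We claim neither the $\varepsilon^{-2}$ rate nor this type of update as new. Our contribution is the proof, in which a single invariant certifies both programs.

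## 1.1 Roadmap

Section 2 proves the trace inequality and Section 3 states the algorithm. Section 4 establishes the invariant, from which Sections 5 and 6 derive the packing and covering solutions. Section 7 treats `PosSDPSolver`. Implementation details are in the appendix.

# 2 One Inequality in Matrix Algebra

**Lemma 2.1** (Reweighting Inequality). *Let $p\ge2$ be a power of two, let $B_1,\dots,B_n\succeq0$, and put $M=\sum_iB_i$. For all real $r_1,\dots,r_n$,*

$$\operatorname{Tr}\Big[\Big(\sum_i r_iB_i\Big)^p\Big]\le\sum_i r_i^p\,B_i\bullet M^{p-1}.$$

For scalars this is Jensen's inequality. The first half of the proof below is the standard derivation of Lieb–Thirring for powers of two, through Weyl's inequality and repeated squaring.

*Proof.* Let $R,G$ be real symmetric matrices and put $X=RG$. By Schur's theorem, $X$ is triangular in some complex orthonormal basis $(u_j)$. Hence

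$$\operatorname{Tr}(X^p)=\sum_j(u_j^*Xu_j)^p\le\sum_j(u_j^*X^TXu_j)^{p/2}\le\sum_ju_j^*(X^TX)^{p/2}u_j=\operatorname{Tr}\big[(R^2G^2)^{p/2}\big].$$

The first inequality is $|u_j^*Xu_j|\le\|Xu_j\|_2$. The second is Jensen's inequality for $t\mapsto t^{p/2}$, in an eigenbasis of $X^TX=GR^2G$. Repeating with $(R^2,G^2,p/2)$ in place of $(R,G,p)$, until the outer exponent is $1$, gives

$$\operatorname{Tr}[(RG)^p]\le\operatorname{Tr}(R^pG^p).$$

Now take $S=[B_1^{1/2}\ \cdots\ B_n^{1/2}]$, $R=\operatorname{diag}(r_1I,\dots,r_nI)$ and $G=S^TS$. Since $SS^T=M$, we have $G^p=S^TM^{p-1}S$. Therefore

$$\operatorname{Tr}[(SRS^T)^p]=\operatorname{Tr}[(RG)^p]\le\operatorname{Tr}(R^pG^p)=(SR^pS^T)\bullet M^{p-1}.$$

This is the claim, because $SRS^T=\sum_ir_iB_i$ and $SR^pS^T=\sum_ir_i^pB_i$. $\square$

# 3 Our Algorithm

---

**Algorithm 1** `PowerSolver`$(A_1,\dots,A_n,\varepsilon)$

1. Let $p$ be the least power of two with $p\ge\log(2nm)/\varepsilon$. Set $q\leftarrow p-1$ and $T\leftarrow\lceil p\log(2n)/\varepsilon\rceil$.
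2. Set $x_i^{(0)}\leftarrow 1/(2n\|A_i\|)$ for all $i$.
3. For $k=0,\dots,T-1$, let $Y^{(k)}=M(x^{(k)})^q$ and set, for all $i$ in parallel,
$$g_i^{(k)}\leftarrow A_i\bullet Y^{(k)},\qquad x_i^{(k+1)}\leftarrow x_i^{(k)}\big/\big(g_i^{(k)}\big)^{1/q}.$$
4. With $z^{(k)}=x^{(k)}/(\mathbf 1^Tx^{(k)})^{1/p}$, return
$$z=\frac1T\sum_{k<T}z^{(k)}\qquad\text{and}\qquad Y=\frac{e^{2\varepsilon}}T\sum_{k<T}Y^{(k)}.$$

---

If all coordinates of $x$ are positive, then the range of $M(x)$ contains that of $A_i\ne0$, so $A_i\bullet M(x)^q>0$. The iterates are thus well defined and positive.

**Remark 3.1** (Inexact Feedback). The analysis uses only

$$A_i\bullet Y^{(k)}\le g_i^{(k)}\le e^\varepsilon A_i\bullet Y^{(k)},\tag{3.1}$$

so any estimates of this quality may replace the exact values.

> **Theorem 3.2** (Positive SDP). *`PowerSolver` performs $T=O(\log n\cdot\log(nm)/\varepsilon^2)$ iterations, and its output satisfies:*
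>
> - *$z$ is a $(1-3\varepsilon)$-approximate solution of (1.1);*
> - *$Y$ is a $(1+4\varepsilon)$-approximate solution of (1.2).*
>
> *An iteration can be carried out deterministically in depth $O(\log n+\log p\cdot\log m)$, which is $O(\log^2(nm)/\varepsilon)$.*

The depth bound holds because $M^q$ takes $O(\log p)$ matrix products by repeated squaring. When factorizations $A_i=Q_iQ_i^T$ are given, the usual random sketch achieves depth $O(\log^2(nm)/\varepsilon)$ together with nearly linear work; see Appendix A.

# 4 The Invariant

**Lemma 4.1** (Invariant). *For $k=0,\dots,T$, we have $\operatorname{Tr}[M(x^{(k)})^p]\le\mathbf 1^Tx^{(k)}$.*

*Proof.* Initially $M(x^{(0)})\preceq I/2$, so the trace is at most $m2^{-p}\le\frac1{2n}\le\mathbf 1^Tx^{(0)}$.

For later iterates, apply Lemma 2.1 with $B_i=x_i^{(k)}A_i$ and $r_i=(g_i^{(k)})^{-1/q}$. Since $r_i^pg_i^{(k)}=r_i$,

$$\operatorname{Tr}[M(x^{(k+1)})^p]\le\sum_ir_i^p\,x_i^{(k)}g_i^{(k)}=\sum_ir_ix_i^{(k)}=\mathbf 1^Tx^{(k+1)}.\qquad\square$$

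# 5 Convergence Analysis for Packing SDP

**Lemma 5.1** (Packing). *For $k=0,\dots,T$, the vector $z^{(k)}$ is feasible for (1.1), and*

$$\|M(x^{(k)})\|^q\le\mathbf 1^Tz^{(k)},\qquad\operatorname{Tr}[M(x^{(k)})^q]\le e^\varepsilon\,\mathbf 1^Tz^{(k)}.$$

*Proof.* Put $s=\mathbf 1^Tx^{(k)}$, so that $\mathbf 1^Tz^{(k)}=s^{q/p}$. By Lemma 4.1, the eigenvalues $\lambda_j\ge0$ of $M(x^{(k)})$ satisfy $\sum_j\lambda_j^p\le s$. Each is therefore at most $s^{1/p}$, which gives feasibility and the first bound. For the second, Hölder's inequality yields

$$\sum_j\lambda_j^q\le m^{1/p}\Big(\sum_j\lambda_j^p\Big)^{q/p}\le e^\varepsilon s^{q/p}.\qquad\square$$

# 6 Convergence Analysis for Covering SDP

**Lemma 6.1** (Covering). *The output $Y$ is feasible for (1.2).*

*Proof.* Clearly $Y\succeq0$. Fix $i$. By (1.4) and Lemma 5.1, $(x_i^{(T)}\|A_i\|)^q\le\mathbf 1^Tz^{(T)}\le n$. The updates of coordinate $i$ telescope to

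$$\prod_{k<T}g_i^{(k)}=\Big(\frac{x_i^{(0)}}{x_i^{(T)}}\Big)^q=\big(2n\,x_i^{(T)}\|A_i\|\big)^{-q}\ge(2n)^{-p}.$$

By (3.1), the AM–GM inequality and the choice of $T$,

$$A_i\bullet Y\ge\frac{e^\varepsilon}T\sum_{k<T}g_i^{(k)}\ge e^\varepsilon(2n)^{-p/T}\ge1.\qquad\square$$

*Proof of Theorem 3.2.* Averaging Lemma 5.1 over $k<T$ shows that $z$ is feasible and that $\operatorname{Tr}Y\le e^{3\varepsilon}\mathbf 1^Tz$. By Lemma 6.1 and (1.3),

$$\mathbf 1^Tz\le\mathsf{OPT}\le\operatorname{Tr}Y\le e^{3\varepsilon}\,\mathbf 1^Tz.$$

Finally, $e^{-3\varepsilon}\ge1-3\varepsilon$ and $e^{3\varepsilon}\le1+4\varepsilon$. $\square$

# 7 Convergence Analysis for the Original Solver

We now turn to `PosSDPSolver` itself. In this section, $T$, $x^{(k)}$ and $g_i$ refer to that algorithm. It sets

$$\mu=\frac{\varepsilon}{4\log(nm/\varepsilon)},\quad\alpha=\frac{\varepsilon\mu}4,\quad T=\Big\lceil\frac{8\log(2n)}{\alpha\varepsilon}\Big\rceil,\quad x_i^{(0)}=\frac{1-\varepsilon/2}{n\|A_i\|},\quad Y(x)=e^{(M(x)-I)/\mu}.$$

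An iteration moves from $x=x^{(k)}$ to $x'=x^{(k+1)}$ as follows.

1. With $g_i=A_i\bullet Y(x)$, compute $v_i=g_i-1$. As in [1, Remark 3.2], we allow any $v_i$ with $|1+v_i-g_i|\le\varepsilon g_i/2$.
2. Put $\tau_i=0$ if $|v_i|\le\varepsilon$, and $\tau_i=\min\{v_i,1\}$ otherwise.
3. According to one fresh fair coin, put either $\gamma_i=\max\{\tau_i,0\}$ for all $i$, or $\gamma_i=\min\{\tau_i,0\}$ for all $i$. Set $x_i'=x_ie^{-\alpha\gamma_i}$.

The outputs are $x^{(T)}/(1+\varepsilon)$ and $\overline Y/(1-2\varepsilon)$, where $\overline Y=\frac1T\sum_{k<T}Y(x^{(k)})$. (The factor $1/T$ is missing from the pseudocode of [1] but is used in its proofs.)

> **Theorem 7.1** ([1, Theorem 3.4]). *With probability at least $4/5$, the two outputs of `PosSDPSolver` are $(1-O(\varepsilon))$- and $(1+O(\varepsilon))$-approximate solutions of (1.1) and (1.2). There are $O(\log n\cdot\log(nm/\varepsilon)/\varepsilon^3)$ iterations, each of depth $O(\log^2(nm)/\varepsilon)$.*

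We again bound the duality gap directly. From [1] we keep the function $f$ of Step I, the eigenvalue cutoff in Step II, and the martingale argument of Step III. The lemma below replaces their extended Lieb–Thirring inequality. A single telescoping sum replaces mirror descent, coupling and the separate packing analysis.

**Lemma 7.2.** *Let $C_i\succeq0$ with $C=\sum_iC_i\preceq I$. For all $s\ge0$ and real $t_i$,*

$$\operatorname{Tr}e^{sC+\sum_it_iC_i}-\operatorname{Tr}e^{sC}\le\sum_i(e^{t_i}-1)\,C_i\bullet e^{sC}.$$

*Proof.* Apply Lemma 2.1 with $B_i=(1+s/p)C_i$ and $r_i=1+t_i/(p+s)$, together with an extra term $B_0=I-C$, $r_0=1$. Then $M=I+sC/p$ and $\sum_{i\ge0}r_iB_i=I+(sC+\sum_it_iC_i)/p$. Subtract $\operatorname{Tr}(M^p)=\sum_{i\ge0}B_i\bullet M^{p-1}$ from both sides and let $p\to\infty$ through powers of two. $\square$

Write $x_i'=(1+\delta_i)x_i$. Since $\alpha\le\varepsilon/320$, we have $|\delta_i|\le1.01\alpha$. Thus $t_i=2\delta_i/\mu$ satisfies $|t_i|\le0.51\varepsilon$, and so $e^{t_i}-1\le t_i+\varepsilon|t_i|/3$. Whenever $M(x)\preceq2I$, Lemma 7.2 with $C_i=x_iA_i/2$ and $s=2/\mu$ gives

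$$\mu\operatorname{Tr}Y(x')-\mu\operatorname{Tr}Y(x)\le\sum_ix_ig_i\big(\delta_i+\varepsilon|\delta_i|/3\big).\tag{7.1}$$

**Step I: Packing Feasibility.** Let $f(x)=\mu\operatorname{Tr}Y(x)-\mathbf 1^Tx$. We show that $f(x^{(k)})$ is nonpositive and nonincreasing in $k$, and that $M(x^{(k)})\preceq(1+\varepsilon)I$.

Suppose $f(x)\le0$ and put $\lambda=\|M(x)\|$. By (1.4), $\mu e^{(\lambda-1)/\mu}/\lambda\le n$. The left side is increasing for $\lambda\ge1$, and at $\lambda=1+\varepsilon$ it equals $\mu(nm/\varepsilon)^4/(1+\varepsilon)>n$. Hence $\lambda\le1+\varepsilon$, and (7.1) applies. There are two cases for a coordinate that moves.

- If $\delta_i>0$, then $v_i<-\varepsilon$, so $g_i\le\frac{1-\varepsilon}{1-\varepsilon/2}\le\frac1{1+\varepsilon/3}$.
- If $\delta_i<0$, then $v_i>\varepsilon$, so $g_i\ge\frac{1+\varepsilon}{1+\varepsilon/2}\ge\frac1{1-\varepsilon/3}$.

In both cases the $i$-th term of (7.1) is at most $x_i\delta_i$. Therefore $f(x')\le f(x)$. To start the induction, note that $M(x^{(0)})\preceq(1-\varepsilon/2)I$, so

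$$\mu\operatorname{Tr}Y(x^{(0)})\le\mu m\Big(\frac{\varepsilon}{nm}\Big)^2\le\frac1{2n}\le\mathbf 1^Tx^{(0)}.\tag{7.2}$$

**Step II: The Duality Gap.** We have $\delta_i+\varepsilon|\delta_i|/3\le-\alpha\gamma_i+\alpha\varepsilon/2$, and the mean of $\gamma_i$ over the coin is $\tau_i/2$. Moreover,

$$\tau_i\ge\min\{v_i,1\}-\varepsilon\ge\min\{g_i-1,1\}-2\varepsilon,\qquad g_i\min\{g_i-1,1\}\ge g_i-1.$$

The right side of (7.1) therefore has conditional mean at most

$$\frac\alpha2\sum_ix_ig_i(\varepsilon-\tau_i)\le\frac\alpha2\Big(\mathbf 1^Tx-(1-3\varepsilon)\,M(x)\bullet Y(x)\Big).$$

The eigenvalues of $M(x)$ below $1-\varepsilon$ contribute at most $me^{-\varepsilon/\mu}\le\varepsilon$ to $\operatorname{Tr}Y(x)$. Hence $M(x)\bullet Y(x)\ge(1-\varepsilon)\operatorname{Tr}Y(x)-\varepsilon$. Using also $\mu\le\varepsilon$, we get

$$\mathbf E\big[\mu\operatorname{Tr}Y(x')-\mu\operatorname{Tr}Y(x)\big]\le\frac\alpha2\,\mathbf E\big[-f(x)-(1-5\varepsilon)\operatorname{Tr}Y(x)+\varepsilon\big].$$

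Sum over $k<T$. The left side telescopes and is at least $-1$ by (7.2). On the right, Step I gives $-f(x^{(k)})\le-f(x^{(T)})\le\mathbf 1^Tx^{(T)}$. Since $2/(\alpha T)\le\varepsilon$,

$$(1-5\varepsilon)\,\mathbf E[\operatorname{Tr}\overline Y]\le\mathbf E[\mathbf 1^Tx^{(T)}]+2\varepsilon.\tag{7.3}$$

**Step III: Covering Feasibility.** Let $\bar\gamma_i$ and $\bar\tau_i$ denote averages over the $T$ iterations. Step I and (1.4) give $e^{-\alpha T\bar\gamma_i}=x_i^{(T)}/x_i^{(0)}\le2n$, so $\bar\gamma_i\ge-\varepsilon/8$.

The Azuma–Hoeffding inequality says that the average of $T$ martingale differences in $[-\frac12,\frac12]$ exceeds $a>0$ with probability at most $e^{-2a^2T}$. Applied to $\gamma_i-\tau_i/2$, it gives

$$\Pr[\bar\gamma_i-\bar\tau_i/2>\varepsilon/8]\le e^{-\varepsilon^2T/32}\le(2n)^{-1/\mu}\le\varepsilon/n.$$

So on an event $\mathcal E$ of probability at least $1-\varepsilon$, every $\bar\tau_i$ is at least $-\varepsilon/2$. In each iteration, $(1+\varepsilon/2)g_i\ge1+v_i\ge1+\tau_i-\varepsilon$. Averaging shows that on $\mathcal E$,

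$$A_i\bullet\overline Y\ge\frac{1-3\varepsilon/2}{1+\varepsilon/2}\ge1-2\varepsilon\qquad\text{for all }i.$$

*Proof of Theorem 7.1.* Consider the gap between the two outputs,

$$D=\frac{\operatorname{Tr}\overline Y}{1-2\varepsilon}-\frac{\mathbf 1^Tx^{(T)}}{1+\varepsilon}.$$

The packing output is always feasible, so its value is at most $\mathsf{OPT}$ and $D\ge-\mathsf{OPT}$. Since $\mathsf{OPT}\ge1$ and $(1-5\varepsilon)(1-2\varepsilon)\ge\max\{1-7\varepsilon,\,2/5\}$, inequality (7.3) yields $\mathbf E[D]\le25\varepsilon\,\mathsf{OPT}$. Consequently $\mathbf E[D\,1_{\mathcal E}]\le26\varepsilon\,\mathsf{OPT}$.

On $\mathcal E$ both outputs are feasible, so $D\,1_{\mathcal E}\ge0$. By Markov's inequality, with probability at least $1-\varepsilon-1/10\ge4/5$, the event $\mathcal E$ holds and $D\le260\varepsilon\,\mathsf{OPT}$. Both approximation guarantees now follow from (1.3). The iteration count is the definition of $T$, and the depth is checked in Appendix B. $\square$

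# Appendix

## A Missing Details for Section 3

We use the sketching technique of [12, Section 4]. Suppose $A_i=Q_iQ_i^T$, where each $Q_i$ has at most $m$ columns and the factors have $N$ nonzero entries in total. At an iterate $x$, put

$$S=[\sqrt{x_1}Q_1\ \cdots\ \sqrt{x_n}Q_n],\qquad W=S^T(SS^T)^{p/2-1}.$$

Then $W^TW=M(x)^q$, so $A_i\bullet M(x)^q=\|WQ_i\|_F^2$.

Let $\Pi$ have $d$ rows and independent $\mathcal N(0,1/d)$ entries. The Johnson–Lindenstrauss lemma [8, 5] states that any fixed vector $w$ satisfies

$$e^{-\varepsilon/2}\|w\|_2^2\le\|\Pi w\|_2^2\le e^{\varepsilon/2}\|w\|_2^2$$

except with probability $2e^{-c\varepsilon^2d}$, where $c>0$ is an absolute constant. Draw a fresh $\Pi$ in each iteration, with $d=O(\varepsilon^{-2}\log(nmT))$, and use $g_i=e^{\varepsilon/2}\|\Pi WQ_i\|_F^2$. By a union bound over at most $nmT$ columns, (3.1) holds throughout the run with probability at least $0.99$.

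Computing $\Pi W$ from left to right takes $q$ multiplications by $S$ or $S^T$. An iteration therefore has depth $O(p\log(nm)+\log d)=O(\log^2(nm)/\varepsilon)$ and work $O(dp(N+m))$. In this implementation, the output $Y$ is represented by the list of iterates $x^{(k)}$.

## B Missing Details for Section 7

By Step I, the spectrum of $M(x)/\mu$ lies in $[0,2/\mu]$. On this interval, the Taylor polynomial of $e^y$ of degree $K=\lceil12/\mu\rceil$ has relative error at most

$$\frac{y^{K+1}}{(K+1)!}\le\Big(\frac{ey}{K+1}\Big)^{K+1}\le2^{-K}\le\frac\varepsilon2.$$

Evaluating it at $M(x)/\mu$ and multiplying by $e^{-1/\mu}$ gives a matrix between $(1-\varepsilon/2)Y(x)$ and $Y(x)$ in the PSD order. This supplies every $v_i$ to the required accuracy. All $K$ powers can be computed in $O(\log K)$ rounds of parallel matrix products. The depth of an iteration is thus $O(\log n+\log K\cdot\log m)=O(\log^2(nm)/\varepsilon)$.
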